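\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{exam}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\bfx}{\bm{x}}
\newcommand{\bfy}{\bm{y}}
\newcommand{\bfz}{\bm{z}}
\newcommand{\bfe}{\bm{e}}
\newcommand{\bfX}{\bm{X}}
\newcommand{\bfY}{\bm{Y}}
\newcommand{\bfZ}{\bm{Z}}
\newcommand{\bfzero}{\bm{0}}
\newcommand{\bfone}{\bm{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\indic}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large {\bf On the powers of $F$-norms and their two-dimensional sections}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
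\end{center}

{\bf MSC2010 subject classification:} 60E15, 60G70, 62B15, 62H05. \\

\begin{abstract}
\noindent
We ask how far an inequality between two $F$-norms on $\R^{d+1}$ is decided by their restrictions to the coordinate planes. Suppose that both distributions have unit means and that the first norm is at most the second on every such plane. We prove that it is then at most the $n$th power of the second, for the multiplication of $F$-norms, on the whole space as soon as $n\geq Cd$, where $C$ is a universal constant. Nothing is assumed about tails or dependence. The order $d$ is optimal, even for norms that coincide on all coordinate planes.
\vskip1ex
\noindent
The result extends to $D$-norms, and the smaller norm may be any submodular norm equal to one at the unit vectors. In statistical terms, if one experiment is at least as good as another for testing each pair among $d+1$ hypotheses, then $Cd$ observations from it identify every hypothesis at least as reliably as one observation from the other.
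\vskip1ex
\noindent
We also show that the corresponding statement for lift zonoids fails for every power, already for bivariate log-normal distributions.
\end{abstract}

\section{Introduction}

\citet{falkst18} attach to a random vector (rv) $(X_1,\ldots,X_d)$ with nonnegative, nonzero and integrable components the norm $E(\max(|x_0|,|x_1|X_1,\ldots,|x_d|X_d))$ on $\R^{d+1}$. They call it an {\it $F$-norm} and prove that it determines the distribution function (df) of the rv. They also turn the set of $F$-norms into a commutative monoid, whose product $*$ corresponds to the componentwise product of independent rvs. In two dimensions $F$-norms have a simple classification and are easy to compare. In higher dimensions they are much less tractable, and they are not determined by their restrictions to the coordinate planes.

The product suggests a way of measuring what these restrictions miss. For distributions with unit means, the powers of an $F$-norm increase with the exponent. Suppose that one such norm lies below another on every coordinate plane. Does it lie below some power of the other on the whole space, and if so, how large must the exponent be?

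When both rvs are log-normal, so that the norms are of H\"usler-Reiss type, no power is needed. This is a comparison in the tradition of \citet{slepian62}; see \citet{corstr24} and, for the value at $(1,\ldots,1)$, \citet[Theorem~4.1]{mourtada23}. For expected maxima of centered processes, \citet{talagrand87} and \citet{vanhandel25} allow the smaller process to be subgaussian, at the cost of a constant factor. The larger process is Gaussian in all these results.

Outside of the Gaussian case, the closest results concern statistical experiments with many observations. \citet{mpst21} compare high powers of two experiments with two hypotheses by means of R\'enyi divergences. \citet{ffht24} and \citet{haapasalo26} treat several hypotheses. Their conditions involve multivariate divergences rather than pairs, and their conclusions hold beyond a sample size that depends on the experiments. Pairs do determine the exponential rate of the Bayes error under a fixed prior \citep{leajoh97}, and they bound this error in finite samples \citep{sasver18}. Our question calls for an exact inequality under all priors at once, including when some hypotheses are almost indistinguishable. We know of no earlier result that gives a finite exponent valid for all distributions, even for $d=2$.

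In this paper we answer the question up to a universal factor. In Section~\ref{sec:main} we state that, for arbitrary distributions with unit means, the exponent $Cd$ is always enough. We show that an exponent larger than $d/4$ can be necessary, so the linear order is optimal. We then state a stronger form of the upper bound, in which the smaller norm is only required to be submodular and equal to one at the unit vectors.

Section~\ref{sec:bivariate} collects elementary estimates on the powers of a bivariate norm. These concern the amplification of a test by repetition, a classical device; see \citet{pjl24} for a detailed study of the sample complexity of binary testing under unequal priors. In Section~\ref{sec:proof} we build from the coordinate planes an explicit quantity that lies between the two sides of the desired inequality. We start from the second Bonferroni inequality and the tree bound of \citet{hunter76}. The main new step is a greedy choice of coordinates for which every discarded coordinate is paid for, either by the overlap between retained coordinates or by what further observations gain in a single plane.

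In Section~\ref{sec:geometry} we read the result on dual unit balls, where it becomes a statement about decision rules for $d+1$ hypotheses. We also show that it has no analogue for lift zonoids, and hence none for the convex order.

\section{Comparison of $F$-norms on coordinate planes}
\label{sec:main}

\subsection{Definitions and main result}

Let $d\geq 1$. It is convenient to treat all coordinates alike, so we consider rvs $\bfX=(X_0,\ldots,X_d)$ satisfying the assumption \\

\noindent
$(\mathcal{H})$ Each $X_i$, $0\leq i\leq d$, is nonnegative with $E(X_i)=1$. \\

\noindent
For $\bfx\in\R^{d+1}$ we put
\[
\norm{\bfx}_{\bfX}:=E\left(\max_{0\leq i\leq d}|x_i|X_i\right).
\]
This is the {\it $D$-norm} generated by $\bfX$ \citep{falk2019}. When $X_0=1$, it is the $F$-norm of the df of $(X_1,\ldots,X_d)$. It is also an $F$-norm with unit means whenever $X_0>0$, as one sees by considering $\bfX/X_0$ under the probability measure $X_0\,dP$. Operations on vectors are componentwise, $\bfe_0,\ldots,\bfe_d$ are the unit vectors, and $t_+=\max(t,0)$.

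If $\bfX$ and $\bfY$ are independent, the product of their norms is
\begin{equation}\label{eq:product}
(\norm\cdot_{\bfX}*\norm\cdot_{\bfY})(\bfx):=\norm{\bfx}_{\bfX\bfY}
=E\left(\norm{\bfx\bfY}_{\bfX}\right)=E\left(\norm{\bfx\bfX}_{\bfY}\right).
\end{equation}
It is therefore monotone in each factor. We write $\bfY^{(n)}$ for the product of $n$ independent copies of $\bfY$, and $\norm\cdot_{\bfY}^{*n}:=\norm\cdot_{\bfY^{(n)}}$. By Jensen's inequality, $\norm\cdot_{\bfY}^{*n}$ is nondecreasing in $n$.

For two norms on $\R^{d+1}$, we write $\norm\cdot\leq_2\norm\cdot'$ if $\norm{\bfx}\leq\norm{\bfx}'$ for every $\bfx$ with at most two nonzero coordinates. Our main result is the following.

\begin{theorem}\label{theo:main}
There is a universal integer $C$ such that, for any $d\geq1$ and any rvs $\bfX$ and $\bfY$ on $\R^{d+1}$ satisfying $(\mathcal{H})$,
\[
\norm\cdot_{\bfX}\leq_2\norm\cdot_{\bfY}\quad\Longrightarrow\quad
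\norm\cdot_{\bfX}\leq\norm\cdot_{\bfY}^{*n}\ \mbox{ for all } n\geq Cd.
\]
\end{theorem}

The value of $C$ given by our proof is very large, and we do not determine the best one. The dependence on $d$, however, cannot be improved.

\begin{prop}\label{prop:sharp}
For each $d\geq4$ there are two $F$-norms $\norm\cdot_{\bfX}$ and $\norm\cdot_{\bfY}$ on $\R^{d+1}$, with unit means, which coincide on every coordinate plane and satisfy $\norm{\bfone}_{\bfX}>\norm{\bfone}_{\bfY}^{*n}$ for all $n\leq d/4$.
\end{prop}

\begin{proof}
Let $J$ be uniform on $\{0,\ldots,d\}$ and put
\[
X_i=\frac{d+1}{d+2}\left(1+\indic_{\{J=i\}}\right).
\]
With probability $q=6/(d+2)$, let the components of $\bfY$ be independent and uniform on $\{2/3,4/3\}$, and otherwise let $\bfY=\bfone$. Both rvs are positive and satisfy $(\mathcal{H})$, so they generate $F$-norms. For $j\neq k$ and $u,v\geq0$, both norms of $u\bfe_j+v\bfe_k$ are equal to
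\[
\frac{\max(2u,v)+\max(u,2v)+(d-1)\max(u,v)}{d+2}.
\]
Now $\norm{\bfone}_{\bfX}=2(d+1)/(d+2)\geq5/3$, whereas for $n\leq d/4$,
\[
\norm{\bfone}_{\bfY}^{*n}\leq\left[E\left(\max_i Y_i\right)\right]^n\leq(1+q/3)^n\leq e^{2n/(d+2)}\leq e^{1/2}<5/3. \qedhere
\]
\end{proof}

Applying Theorem~\ref{theo:main} to a power of $\norm\cdot_{\bfY}$ shows that the coordinate planes decide whether one norm is dominated by any power of another.

\begin{cor}\label{cor:exponents}
Let $\bfX$ and $\bfY$ satisfy $(\mathcal{H})$. Let $n_*$ and $n_2$ be the least integers $n\geq1$ such that $\norm\cdot_{\bfX}\leq\norm\cdot_{\bfY}^{*n}$ and $\norm\cdot_{\bfX}\leq_2\norm\cdot_{\bfY}^{*n}$ respectively, with the value $\infty$ if there is none. Then $n_2\leq n_*\leq Cd\,n_2$.
\end{cor}

\subsection{$F$-norms and submodular norms}

Our proof uses very little about the smaller norm. We call a norm {\it submodular} \citep[see][]{prs23} if it is radially symmetric, that is $\norm{\bfx}=\norm{\,|\bfx|\,}$, and
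\[
\norm{\max(\bfx,\bfy)}+\norm{\min(\bfx,\bfy)}\leq\norm{\bfx}+\norm{\bfy}\quad\mbox{for all }\bfx,\bfy\geq\bfzero.
\]
Like every radially symmetric norm, it is monotone on $[0,\infty)^{d+1}$. The sup-norm is submodular, and taking expectations shows that every $D$-norm is. Theorem~\ref{theo:main} is thus a special case of the next result.

\begin{theorem}\label{theo:submodular}
There is a universal integer $C$ with the following property. Let $\bfY$ satisfy $(\mathcal{H})$, and let $\norm\cdot$ be a submodular norm on $\R^{d+1}$ such that $\norm{\bfe_i}=1$ for all $i$ and $\norm\cdot\leq_2\norm\cdot_{\bfY}$. Then $\norm\cdot\leq\norm\cdot_{\bfY}^{*n}$ for all $n\geq Cd$.
\end{theorem}

\begin{exam}[On the assumptions]
Let $d\geq2$ and $\bfY=\bfone$, so that every power of $\norm\cdot_{\bfY}$ is the sup-norm. The norms $\norm\cdot_1/2$ and $\max(\norm\cdot_\infty,\norm\cdot_1/2)$ are at most the sup-norm on coordinate planes, but they exceed it at $\bfone$. The first is submodular and the second equals one at the unit vectors. Neither assumption can therefore be dropped.
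\end{exam}

Submodularity enters only through the following version of the inequality of \citet{hunter76}.

\begin{lemma}\label{lem:hunter}
Under the assumptions of Theorem~\ref{theo:submodular}, let $\bfx\geq\bfzero$ satisfy $x_k=0$. Then, for any $j\neq k$ and $v\geq0$,
\[
\norm{\bfx+v\bfe_k}\leq\norm{\bfx}+E(vY_k-x_jY_j)_+.
\]
\end{lemma}

\begin{proof}
Take $\bfy=x_j\bfe_j+v\bfe_k$. Then $\max(\bfx,\bfy)=\bfx+v\bfe_k$ and $\min(\bfx,\bfy)=x_j\bfe_j$, so that
\[
\norm{\bfx+v\bfe_k}-\norm{\bfx}\leq\norm{\bfy}-x_j\leq\norm{\bfy}_{\bfY}-x_j=E(vY_k-x_jY_j)_+. \qedhere
\]
\end{proof}

Before we can use this bound, we need to relate its last term to the powers of $\norm\cdot_{\bfY}$.

\section{Powers of bivariate norms}
\label{sec:bivariate}

Throughout this section $(U,V)$ is a nonnegative rv with $E(U)=E(V)=1$, and $r\geq1$. We put
\[
\eps_n:=E\left(\min(rU^{(n)},V^{(n)})\right),\qquad R(s):=E(V-(r+s)U)_+,\quad s\geq0.
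\]
The sequence $(\eps_n)$ takes values in $[0,1]$ and is nonincreasing, by Jensen's inequality. Moreover $1-\eps_n=E(V^{(n)}-rU^{(n)})_+$. All constants below are independent of $(U,V)$ and $r$.

To an event $A$ we associate the numbers
\[
a=E(V\indic_A),\qquad b=E(U\indic_A),\qquad g=a-rb.
\]
Note that $a-b\geq g$, and that $g=1-\eps_1$ for $A=\{V>rU\}$. Let $B_{n,p}$ be the binomial probability mass function. Given $\phi:\{0,\ldots,n\}\to[0,1]$, put $f(p)=\sum_l\phi(l)B_{n,p}(l)$. Take $n$ independent copies of $(U,V,\indic_A)$ and let $N$ count the occurrences of $A$. Then $E(V^{(n)}\phi(N))=f(a)$ and $E(U^{(n)}\phi(N))=f(b)$, whence
\begin{equation}\label{eq:test}
1-\eps_n\geq f(a)-rf(b).
\end{equation}
If $g>0$, $f(0)=0$ and $f(p)/p$ is nondecreasing on $(0,a]$, then $rf(b)\leq f(rb)$, and so
\begin{equation}\label{eq:star}
1-\eps_n\geq f(a)-f(a-g).
\end{equation}

\begin{lemma}\label{lem:tests}
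If $g>0$ then, for any $n\geq1$,
\[
\mbox{\rm (i)}\ \ 1-\eps_n\geq\frac{g}{6a+3/n},\qquad\qquad
\mbox{\rm (ii)}\ \ \eps_n\leq\frac{8a}{n(a-b)^2}.
\]
\end{lemma}

\begin{proof}
To prove (i), we use $m=\min(n,\lceil1/(2a)\rceil)$ copies, with $\phi(0)=0$, $\phi(1)=1/3$ and $\phi(l)=1$ for $l\geq2$. Then $f(0)=0$ and $f'(0)=m/3$. The function $f$ is linear if $m=1$, and otherwise
\[
f''(p)=\frac{m(m-1)}{3}\left[B_{m-2,p}(0)-2B_{m-2,p}(1)\right].
\]
This is nonnegative when $(2m-3)p\leq1$, and hence on $[0,a]$. So $f$ is convex there, and \eqref{eq:star} gives $1-\eps_n\geq1-\eps_m\geq mg/3$. It remains to note that $1/m\leq2a+1/n$.

To prove (ii), let $\phi$ be the indicator of $\{l>n(a+b)/2\}$. Chebyshev's inequality gives
\[
1-f(a)\leq\frac{4a}{n(a-b)^2},\qquad f(b)\leq\frac{4b}{n(a-b)^2}.
\]
We conclude by \eqref{eq:test}, since $rb\leq a$.
\end{proof}

The next result says that a fixed power squares $\eps_n$, whether $\eps_n$ is close to $0$ or to $1$. From now on we let $L=96^2$ and $K=800L^4$.

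\begin{lemma}\label{lem:square}
For any $n\geq1$ we have $\eps_{Kn}\leq\eps_n^2$.
\end{lemma}

\begin{proof}
Replacing $(U,V)$ by $(U^{(n)},V^{(n)})$, we may take $n=1$. Choose $A$ with $g=1-\eps_1$. The case $g=0$ is trivial, and we distinguish three others.

Suppose first that $g>9/10$. A majority vote over five copies in \eqref{eq:test} gives
\[
\eps_5\leq10\left[(1-a)^3+rb^3\right]\leq10(1-a+rb)^3=10\eps_1^3\leq\eps_1^2.
\]

If $L^{-2}<g\leq9/10$, then Lemma~\ref{lem:tests}(ii) gives $\eps_K\leq8L^4/K=1/100\leq\eps_1^2$.

Suppose finally that $0<g\leq L^{-2}$. It is enough to prove $1-\eps_L\geq2g$, since $1-2g\leq\eps_1^2$. If $a\leq1/24$, this follows from Lemma~\ref{lem:tests}(i) with $n=12$. Let then $a>1/24$. By Chebyshev's inequality, $B_{L-1,a}$ puts mass at least $3/4$ on a set of at most $3\sqrt{L}$ integers. There is therefore an $l\leq L-1$ with $B_{L-1,a}(l)\geq1/(4\sqrt{L})$. For $f(p)=\sum_{i>l}B_{L,p}(i)$ we have $f'(p)=LB_{L-1,p}(l)$, so that $f'(a)\geq24$ and $af'(a)\geq f(a)$. Besides,
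\[
\frac{f(p)}{pf'(p)}=\frac{1}{l+1}\binom{L}{l+1}^{-1}\sum_{i>l}\binom{L}{i}\left(\frac{p}{1-p}\right)^{i-l-1}
\]
is nondecreasing in $p$; if $a=1$, then $l=L-1$ and this ratio is constant. Hence $pf'(p)\geq f(p)$ on $(0,a]$, which means that $f(p)/p$ is nondecreasing there. Since $|f''|\leq L^2$, inequality \eqref{eq:star} yields $1-\eps_L\geq24g-L^2g^2/2\geq2g$.
\end{proof}

We now bring in the dimension. The following proposition contains all we need about $R$.

\begin{prop}\label{prop:bivariate}
Let $d\geq1$ and $n=K^{18}d$.
\begin{itemize}
\item[(i)] If $\eps_1\leq3/4$, then $\eps_n\leq\eps_1/(8d)$.
\item[(ii)] We have $\eps_nR(1/8)\leq1/(128d)$.
\item[(iii)] If $\eps_n\geq1/32$ and $s=\eps_n(1-\eps_n)/2$, then $R(s)\leq s/d$.
\end{itemize}
\end{prop}

\begin{proof}
For (i), choose $A$ with $g=1-\eps_1\geq1/4$ and let $m=1024d$. Lemma~\ref{lem:tests}(ii) gives $\eps_m\leq128/m=1/(8d)$. As $n\geq Km$, Lemma~\ref{lem:square} shows that $\eps_n\leq\eps_m^2\leq\eps_1/(8d)$.

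For (ii), we may assume $R(1/8)>0$. The event $A=\{V>(r+1/8)U\}$ satisfies $a-b\geq g=b/8+R(1/8)$. In particular $a\leq9(a-b)$, and Lemma~\ref{lem:tests}(ii) gives
\[
\eps_n\leq\frac{72}{n(a-b)}\leq\frac{72}{nR(1/8)}.
\]
This is enough, because $n\geq72\cdot128\,d$.

For (iii), if $s=0$ then $\eps_n=1$, so $\eps_1=1$ and $R(0)=0$. Let $s>0$ and suppose that $R(s)>s/d$. The event $A=\{V>(r+s)U\}$ then satisfies $g>s(b+1/d)$. We claim that
\begin{equation}\label{eq:claim}
1-\eps_d\geq s/123.
\end{equation}
If $a\leq20(b+1/d)$, this follows from Lemma~\ref{lem:tests}(i). Otherwise $b<a/20$ and $da>20$, so Lemma~\ref{lem:tests}(ii) gives $\eps_d<1/2$, and \eqref{eq:claim} holds again. Applying Lemma~\ref{lem:square} eighteen times, we get $-\log\eps_n\geq2^{18}s/123$. On the other hand,
\[
-\log\eps_n\leq\frac{1-\eps_n}{\eps_n}=\frac{2s}{\eps_n^2}\leq2048\,s.
\]
Since $2^{18}>123\cdot2048$, this is a contradiction.
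\end{proof}

\section{From coordinate planes to the whole space}
\label{sec:proof}

Let $\bfY$ satisfy $(\mathcal{H})$, let $n=K^{18}d$, and fix $\bfx$ with $x_0\geq x_1\geq\cdots\geq x_d>0$. For $j<k$, we write $\eps_m(j,k)$ and $R_{jk}$ for the quantities of Section~\ref{sec:bivariate} attached to $(U,V)=(Y_j,Y_k)$ and $r=x_j/x_k$. Thus
\begin{align*}
x_k\,\eps_m(j,k)&=E\left(\min(x_jY_j^{(m)},x_kY_k^{(m)})\right)=x_j+x_k-\norm{x_j\bfe_j+x_k\bfe_k}_{\bfY}^{*m},\\
x_k\,R_{jk}(s)&=E(x_kY_k-(x_j+sx_k)Y_j)_+.
\end{align*}

We construct a set $S\subset\{0,\ldots,d\}$ of retained coordinates. We put $0$ in $S$ and examine $k=1,\ldots,d$ in turn. With $S_k=S\cap\{0,\ldots,k-1\}$, we put $k$ in $S$ if and only if
\begin{equation}\label{eq:select}
\sum_{j\in S_k}\eps_n(j,k)\leq\frac14\max_{j\in S_k}\eps_1(j,k).
\end{equation}
To each $j\in S$ we attach two nonnegative numbers,
\[
\lambda_j:=x_j\max_{i\in S_j}\eps_1(i,j),\qquad
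\gamma_j:=\max_{k>j,\ k\notin S}x_k\,\eps_n(j,k)\left[1-\eps_n(j,k)\right],
\]
where a maximum over the empty set is $0$. The first measures the overlap of $j$ with the coordinates retained before it. The second is a gain that can be realized in one plane containing $\bfe_j$. Finally we set
\[
\Theta(\bfx):=\sum_{j\in S}\left(x_j+\gamma_j-\frac{\lambda_j}{2}\right).
\]
This quantity depends on $\norm\cdot_{\bfY}$ only through its restrictions to the coordinate planes. We show that it separates the two norms in Theorem~\ref{theo:submodular}.

\begin{prop}\label{prop:lower}
We have $\Theta(\bfx)\leq\norm{\bfx}_{\bfY}^{*(K+1)n}$.
\end{prop}

\begin{proof}
Let $\bfZ=\bfx\bfY^{(n)}$, and let $\bfZ'$ be independent of $\bfZ$ and distributed as $\bfY^{(Kn)}$. With $M=\max_{0\leq i\leq d}Z_iZ_i'$, we have $\norm{\bfx}_{\bfY}^{*(K+1)n}=E(M)$.

For $j\in S$, let $D_j$ be the event that $j$ is the first index at which $(Z_i)_{i\in S}$ is maximal, and put $\delta_j=E(Z_j\indic_{D_j^c})$. The events $D_j$ form a partition. By \eqref{eq:select},
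\begin{equation}\label{eq:bonferroni}
\sum_{j\in S}\delta_j=E\left(\sum_{j\in S}Z_j-\max_{j\in S}Z_j\right)
\leq\sum_{j\in S}\sum_{i\in S_j}E(\min(Z_i,Z_j))\leq\frac14\sum_{j\in S}\lambda_j.
\end{equation}
It is therefore enough to prove that, for each $j\in S$,
\begin{equation}\label{eq:cell}
E(M\indic_{D_j})\geq x_j+\gamma_j-2\delta_j.
\end{equation}

If $\gamma_j=0$, this follows from $E(Z_jZ_j'\indic_{D_j})=x_j-\delta_j$. Otherwise, let $k$ attain the maximum defining $\gamma_j$, and put $\alpha=E(Z_j\indic_{D_j})$ and $\beta=E(Z_k\indic_{D_j})$. Then $x_j-\alpha=\delta_j$ and
\[
0\leq x_k-\beta=E(Z_k\indic_{D_j^c})\leq\delta_j+E(Z_k-Z_j)_+=\delta_j+x_k[1-\eps_n(j,k)].
\]
Conditioning on $\bfZ'$ and then using the triangle inequality, we find
\begin{align*}
E(M\indic_{D_j})&\geq E\left(\max(\alpha Z_j',\beta Z_k')\right)=\norm{\alpha\bfe_j+\beta\bfe_k}_{\bfY}^{*Kn}\\
&\geq\norm{x_j\bfe_j+x_k\bfe_k}_{\bfY}^{*Kn}-(x_j-\alpha)-(x_k-\beta)\\
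&\geq x_j-2\delta_j+x_k\left[\eps_n(j,k)-\eps_{Kn}(j,k)\right].
\end{align*}
By Lemma~\ref{lem:square}, the last term is at least $\gamma_j$. This proves \eqref{eq:cell}.
\end{proof}

\begin{prop}\label{prop:upper}
If $\norm\cdot$ satisfies the assumptions of Theorem~\ref{theo:submodular}, then $\norm{\bfx}\leq\Theta(\bfx)$.
\end{prop}

The idea is to increase each retained coordinate $x_j$ by
\[
u_j:=\frac{\gamma_j}{2}+\frac{\lambda_j}{4}.
\]
The next lemma shows that, after this, each discarded coordinate costs at most a fraction $1/d$ of the total increase.

\begin{lemma}\label{lem:discard}
For each $k\notin S$ there is a $j\in S$ such that
\[
E(x_kY_k-(x_j+u_j)Y_j)_+\leq\frac1d\sum_{i\in S}u_i.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:discard}]
Let $\mu=\max_{j\in S_k}\eps_1(j,k)$ and $T=\{j\in S_k:\eps_1(j,k)>3/4\}$. Since \eqref{eq:select} fails, $\sum_{j\in S_k}\eps_n(j,k)>\mu/4$. By Proposition~\ref{prop:bivariate}(i), the indices outside $T$ contribute at most $\mu/8$ to this sum. The indices in $T$ therefore contribute more than $\mu/8$. In particular $T$ is nonempty, so $\mu>3/4$ and
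\begin{equation}\label{eq:neighbours}
\sum_{j\in T}\eps_n(j,k)>\frac{3}{32}.
\end{equation}
Let $h$ be the smallest element of $T$.

Suppose first that $\eps_n(h,k)\geq1/32$, and let $s=\eps_n(h,k)[1-\eps_n(h,k)]/2$. Then $sx_k\leq\gamma_h/2\leq u_h$. By Proposition~\ref{prop:bivariate}(iii),
\[
E(x_kY_k-(x_h+u_h)Y_h)_+\leq x_kR_{hk}(s)\leq\frac{sx_k}{d}\leq\frac{u_h}{d},
\]
and we may take $j=h$.

Suppose now that $\eps_n(h,k)<1/32$. By \eqref{eq:neighbours}, the set $T'=T\setminus\{h\}$ has cardinality $m\geq1$ and contains a $j$ with $\eps_n(j,k)>1/(16m)$. For nonnegative numbers we have $\min(y,z)\geq\min(y,w)+\min(z,w)-w$. Every $i\in T'$ satisfies $h\in S_i$, and therefore
\[
\lambda_i\geq E(\min(x_hY_h,x_iY_i))\geq x_k\left[\eps_1(h,k)+\eps_1(i,k)-1\right]\geq\frac{x_k}{2}.
\]
Thus $u_i\geq x_k/8$ for all $i\in T'$. By Proposition~\ref{prop:bivariate}(ii),
\[
E(x_kY_k-(x_j+u_j)Y_j)_+\leq x_kR_{jk}(1/8)\leq\frac{mx_k}{8d}\leq\frac1d\sum_{i\in T'}u_i. \qedhere
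\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Start from $x_0\bfe_0$, whose norm is $x_0$, and add the other coordinates $j\in S$ in increasing order. By Lemma~\ref{lem:hunter}, adding $x_j\bfe_j$ raises the norm by at most
\[
\min_{i\in S_j}E(x_jY_j-x_iY_i)_+=x_j-\lambda_j.
\]
The triangle inequality then gives
\[
\Bigl\Vert\sum_{j\in S}(x_j+u_j)\bfe_j\Bigr\Vert\leq\sum_{j\in S}(x_j-\lambda_j+u_j).
\]
Now add the vectors $x_k\bfe_k$, $k\notin S$, one at a time. There are at most $d$ of them. By Lemmas~\ref{lem:hunter} and~\ref{lem:discard}, each raises the norm by at most $d^{-1}\sum_{j\in S}u_j$. The resulting vector is componentwise at least $\bfx$, so that
\[
\norm{\bfx}\leq\sum_{j\in S}(x_j-\lambda_j+2u_j)=\Theta(\bfx). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{theo:main} and~\ref{theo:submodular}]
By radial symmetry and continuity, it suffices to consider $\bfx>\bfzero$. The assumptions are preserved by a permutation of the coordinates, so we may take $x_0\geq\cdots\geq x_d$. Propositions~\ref{prop:lower} and~\ref{prop:upper} give $\norm{\bfx}\leq\norm{\bfx}_{\bfY}^{*Cd}$ with $C=(K+1)K^{18}$. Higher powers are larger still.
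\end{proof}

\section{Geometry of the comparison}
\label{sec:geometry}

An inequality between norms is an inclusion between their dual unit balls. The positive part of the dual ball of a $D$-norm is a {\it max-zonoid} in the sense of \citet{molchanov08}, and it has a direct statistical meaning.

Let $P_0,\ldots,P_d$ be probability measures on a common space, and write $P_i\phi$ for $\int\phi\,dP_i$. Their densities with respect to their average form, under this average, a rv $\bfX$ satisfying $(\mathcal{H})$. The densities of the product measures $P_i^{\otimes n}$ likewise generate $\norm\cdot_{\bfX}^{*n}$. A {\it decision rule} is a family of measurable functions $\phi_i\geq0$ with $\sum_i\phi_i\leq1$, and $P_i\phi_i$ is its probability of recognizing hypothesis $i$. The set
\[
\mathcal{K}_{\bfX}:=\{(P_0\phi_0,\ldots,P_d\phi_d):(\phi_i)\mbox{ is a decision rule}\}
\]
is convex, and it is compact by weak$^*$ compactness of the set of decision rules. Maximizing $\sum_ix_iX_i\phi_i$ pointwise shows that its support function is $\bfx\mapsto\norm{\bfx_+}_{\bfX}$. Consequently
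\begin{equation}\label{eq:dual}
\norm\cdot_{\bfX}\leq\norm\cdot_{\bfY}\quad\Longleftrightarrow\quad\mathcal{K}_{\bfX}\subset\mathcal{K}_{\bfY}.
\end{equation}

\begin{cor}\label{cor:experiments}
Let $(P_i)_{0\leq i\leq d}$ and $(Q_i)_{0\leq i\leq d}$ be two families of probability measures. Suppose that, for all $j\neq k$ and every test $0\leq\phi\leq1$, there is a test $0\leq\psi\leq1$ with $Q_j\psi\leq P_j\phi$ and $Q_k\psi\geq P_k\phi$. Let $n\geq Cd$.
\begin{itemize}
\item[(i)] For every decision rule $(\phi_i)$, there is a decision rule $(\psi_i)$ such that $Q_i^{\otimes n}\psi_i\geq P_i\phi_i$ for all $i$ simultaneously.
\item[(ii)] Under every prior, the mutual information between the hypothesis and $n$ observations from $(Q_i)$ is at least that between the hypothesis and one observation from $(P_i)$.
\end{itemize}
\end{cor}

\begin{proof}
Let $\bfX$ and $\bfY$ be the rvs of densities of the two families. For $u,v\geq0$ we have
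\[
\norm{u\bfe_j+v\bfe_k}_{\bfX}=u+\max_{0\leq\phi\leq1}(vP_k\phi-uP_j\phi),
\]
and similarly for $\bfY$. Hence $\norm\cdot_{\bfX}\leq_2\norm\cdot_{\bfY}$, and (i) follows from Theorem~\ref{theo:main} and \eqref{eq:dual}.

For (ii), recall that the $L^p$-norm is a $D$-norm for $1<p<\infty$ \citep[Proposition~1.2.1]{falk2019}. Multiplying both sides of $\norm\cdot_{\bfX}\leq\norm\cdot_{\bfY}^{*n}$ by it, we obtain from \eqref{eq:product} that
\[
E\left(\norm{\bfx\bfX}_p\right)\leq E\left(\Vert\bfx\bfY^{(n)}\Vert_p\right).
\]
Let $\bfx$ be the prior, so that both sides equal $1$ at $p=1$. For $\bfz\geq\bfzero$, the quotient $(\norm{\bfz}_1-\norm{\bfz}_p)/(p-1)$ lies between $0$ and $\norm{\bfz}_1\log(d+1)$, and it tends to $\sum_iz_i\log(\norm{\bfz}_1/z_i)$ as $p\downarrow1$. By dominated convergence, $[1-E(\norm{\bfx\bfX}_p)]/(p-1)$ tends to the conditional entropy of the hypothesis given the observation. The same holds for $\bfY^{(n)}$, and (ii) follows.
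\end{proof}

By \eqref{eq:dual} in two dimensions, the assumption of Corollary~\ref{cor:experiments} is in fact equivalent to $\norm\cdot_{\bfX}\leq_2\norm\cdot_{\bfY}$. Proposition~\ref{prop:sharp} therefore shows that the order $d$ is optimal in (i) as well.

One might hope for more, namely that $n$ observations from $(Q_i)$ are at least as good as one from $(P_i)$ in every decision problem. When $X_0=Y_0=1$, this means that $\bfX$ is smaller than $\bfY^{(n)}$ in the convex order \citep{blackwell53}. It would imply an inclusion between the {\it lift zonoids} of \citet{kosmos98}, which, like $F$-norms, characterize the distributions. The lift zonoid of $(X_1,\ldots,X_d)$ is the convex body with support function $\bfx\mapsto E(x_0+x_1X_1+\cdots+x_dX_d)_+$. Our last example shows that no exponent achieves this.

\begin{exam}[Lift zonoids of log-normal distributions]
Let $\xi$ be standard normal and
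\[
\bfX=\left(1,e^{\xi-1/2},e^{\xi-1/2}\right),\qquad\bfY=\left(1,e^{\xi-1/2},e^{-\xi-1/2}\right).
\]
The two $F$-norms coincide on the coordinate planes containing $\bfe_0$. On the remaining plane $\norm\cdot_{\bfX}$ is the sup-norm, so $\norm\cdot_{\bfX}\leq_2\norm\cdot_{\bfY}$. However, $Y_1^{(n)}Y_2^{(n)}=e^{-n}$, which entails $Y_1^{(n)}+Y_2^{(n)}\geq2e^{-n/2}$. For every $n$ we thus have
\[
E\left(2e^{-n/2}-Y_1^{(n)}-Y_2^{(n)}\right)_+=0<E\left(2e^{-n/2}-X_1-X_2\right)_+.
\]
The lift zonoid of $(X_1,X_2)$ is therefore contained in none of those of the powers of $(Y_1,Y_2)$.
\end{exam}

\end{document}
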